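# Reweighted Nesterov FedAvg Attains the Minimax Statistical Rate for Smooth Strongly Convex Problems with Unbalanced Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the smallest worst-case statistical error for minimizing $F=\sum_kp_kF_k$ from $T$ stochastic gradients per device. The $F_k$ are $\mu$-strongly convex and $L$-smooth, device $k$ has gradient variance at most $\sigma_k^2$, all devices participate, and a bound on the heterogeneity $\Gamma=F^*-\sum_kp_kF_k^*$ is known. The usual term $\sum_kp_k^2\sigma_k^2/(\mu T)$ is not optimal in general. For example, suppose that one of $N$ equally noisy devices carries half the weight, $\kappa=L/\mu\ge2$, and the bound on $\Gamma$ is at most $\sigma^2/(\mu NT)$. The optimal error is then smaller by a factor of order $\max\{\sqrt N,N/\kappa\}$. Given enough communication rounds, the last iterate of Nesterov FedAvg with suitably chosen aggregation weights attains the optimal rate, without bounded gradients. The matching lower bound holds for all algorithms. If communication steps come in consecutive pairs, the heterogeneity cost of $E$ local steps is $O(E^4/T^4)$. For $T\ge\kappa$, adapting to an unknown $\Gamma$ costs only logarithmic factors at any fixed confidence level.

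## 1 Introduction

We find the optimal leading term in the convergence rate of Federated Averaging (FedAvg) with Nesterov updates. Our starting point is the theorem of the note [1], which builds on Li et al. [2]. For stochastic gradients with second moment at most $G^2$ and momentum no larger than the step size, it states a bound of order $\kappa B/(\mu T)$, where

$$B=\sum_kp_k^2\sigma_k^2+9L\Gamma+32(E-1)^2G^2+\cdots .$$

Other analyses move the terms in $\Gamma$ and $G$ to lower order and remove the factor $\kappa$ [3–6]. What remains is $\sum_kp_k^2\sigma_k^2/(\mu T)$. This is optimal for uniform weights and a common variance [6]. It gives no speedup in $N$ when one device carries a constant share of the weight, a bottleneck pointed out by Qu et al. [3]. We determine how much of this bottleneck is unavoidable.

### 1.1 Our Contributions

First, we define an explicit rate $\mathcal R\le\sum_kp_k^2\sigma_k^2/(\mu T)$ from $(p_k,\sigma_k,\mu,L,T)$ and a bound on $\Gamma$. Nesterov FedAvg with aggregation weights computed from these parameters has leading error $O(\mathcal R)$ on the original objective $F$ (Theorem 1). Every algorithm has worst-case error $\Omega(\mathcal R)$, for every value of the parameters (Theorem 2). The gain over the usual term can be polynomial in $N$. It requires unequal values of $p_k\sigma_k^2$ and small heterogeneity, as Proposition 3 makes precise.

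Second, we reduce the cost of local steps by placing communication steps in consecutive pairs. With uniform weights, a common variance, $N\le T^3$ and the other parameters fixed, $O((NT)^{1/4})$ rounds give linear speedup. The analysis in [3] needs order $(NT)^{1/2}$.

Third, we give a selection rule that needs no bound on $\Gamma$ (Theorem 4).

### 1.2 Connections with Distributed Optimization and Statistical Estimation

Across algorithms, the benchmark is accelerated minibatch SGD [6, 7]. It reaches the usual variance term in $\tilde O(\sqrt\kappa)$ rounds under any heterogeneity. The minibatch case of Theorem 1 reaches $\mathcal R$ in $\tilde O(\sqrt\kappa)$ rounds. Recent refinements for local methods, such as [8, 9], concern the communication terms.

Trading bias for variance through aggregation weights is an established idea. The closest works we know are Chayti et al. [10] and Even, Massoulié and Scaman [11]. They study personalized objectives under prescribed dissimilarities between agents, and [11] also proves lower bounds. Here the target is the global objective, only the scalar $\Gamma$ is bounded, and the local curvatures are unknown within $[\mu,L]$. To our knowledge, the resulting rate and its dependence on $\kappa$ are new. For $\kappa=1$ the problem is essentially estimation of a linear functional. Our way of reading the weights off a hardest pair of instances follows Donoho's treatment of that problem [12].

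The optimization argument uses the standard potential for Nesterov's method [13] and a constant-then-decaying schedule as in [14]. Paired communication plays the role of momentum averaging in [15]. Limiting acceleration to keep local steps stable is due to Yuan and Ma [16], who obtained $\tilde O(N^{1/3})$ rounds for identical data and left heterogeneous data open. The selection rule is a version of Lepski's method [17].

## 2 Setup

We minimize $F=\sum_{k=1}^Np_kF_k$ on $\mathbb R^d$, where $p_k>0$ and $\sum_kp_k=1$. Let $w^*$ be the minimizer, let $F^*=F(w^*)$ and $F_k^*=\min F_k$, and put $D_0=\|w_0-w^*\|$.

### 2.1 The Nesterov FedAvg Algorithm

Given a probability vector $q$ and $w_0^k=y_0^k=w_0$, the updates are

$$
\begin{aligned}
y_{t+1}^k&=w_t^k-\alpha_tg_{t,k},\\
w_{t+1}^k&=\begin{cases}y_{t+1}^k+\beta_t(y_{t+1}^k-y_t^k)&\text{if }t+1\notin\mathcal I,\\ \sum_jq_j\big[y_{t+1}^j+\beta_t(y_{t+1}^j-y_t^j)\big]&\text{if }t+1\in\mathcal I.\end{cases}
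\end{aligned}\tag{1}
$$

Here $g_{t,k}$ is a stochastic gradient of $F_k$ at $w_t^k$, and

$$\mathcal I=\{t\ge1:\ t\equiv0\text{ or }1 \pmod E\}.$$

This is the recursion of [1] with two changes: $q$ may differ from $p$, and each communication at a multiple of $E$ is followed by a second one. The virtual sequences are $\bar w_t=\sum_kq_kw_t^k$ and $\bar y_t=\sum_kq_ky_t^k$. The output is $\bar w_T$.

With $\gamma=64\sqrt\kappa+512\kappa^{3/4}(E-1)$, we use

$$
\theta_t=\frac{32}{\gamma+(t-\lfloor T/2\rfloor)_+},\qquad \alpha_t=\frac{\theta_t^2}{\mu},\qquad \beta_t=\frac{\theta_{t+1}(1-\theta_t)}{\theta_t(1+\theta_{t+1})}\in(0,1).\tag{2}
$$

### 2.2 Assumptions

**Assumption 1.** Each $F_k$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2.** Conditionally on the past, stochastic gradients are unbiased and independent across devices. Those of device $k$ have variance at most $\sigma_k^2$, where $\sigma_k>0$.

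**Assumption 3.** $\Gamma=F^*-\sum_kp_kF_k^*\le\bar\Gamma$ for a known $\bar\Gamma\in(0,\infty)$.

## 3 Minimax Analysis of Nesterov Accelerated Federated Averaging

Set

$$v_k=\frac{\sigma_k^2}{\mu T},\qquad V=\sum_kp_k^2v_k,\qquad \omega(s)=(1-s)_+^2+\frac{(s-\kappa)_+^2}{\kappa}.$$

Thus $V$ is the usual variance term. For $h\in\mathbb R^N$ define

$$P(h)=\sum_kp_kh_k,\qquad \mathcal D(h)=\sum_k\Big(\frac{h_k^2}{v_k}+\frac{p_k\,\omega(h_k)}{\bar\Gamma}\Big),$$

and let

$$\mathcal R=\mathcal R(\bar\Gamma)=\max_{h:\ P(h)\ge1}\ \frac{P(h)}{\mathcal D(h)}.\tag{3}$$

The vector $h$ describes how far each local gradient moves between two competing instances. The numerator measures the loss from confusing the instances. The denominator charges for the evidence that separates them and for the heterogeneity they require.

Lemma 5 shows that the maximizer $h^*$ is unique and positive. We choose

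$$q_k\propto h_k^*/\sigma_k^2,\qquad\text{and write } H=\sum_kh_k^*.\tag{4}$$

Computing $q$ requires no gradient queries.

### 3.1 Upper and Lower Bounds

**Theorem 1.** *Let Assumptions 1–3 hold, and let $T,E\ge1$ satisfy $T\ge\kappa^{3/4}(E-1)$. With full participation, the method (1), (2), (4) satisfies*

$$
\mathbb EF(\bar w_T)-F^*\le C\left[\Big(1+\frac{\kappa^2H(E-1)^3}{T^3}\Big)\mathcal R+\frac{\kappa^3\Gamma(E-1)^4}{T^4}+\kappa LD_0^2\,e^{-4T/\gamma}\right],
$$

*where $C$ is a universal constant.*

**Theorem 2.** *Fix any $N,p,\sigma_1,\dots,\sigma_N,\mu,L,\bar\Gamma,T$. Consider any randomized adaptive algorithm that queries at most $T$ stochastic gradients per device, with unlimited communication, and outputs $\hat w$. There is an instance satisfying Assumptions 1–3 on which*

$$\mathbb P\big(F(\hat w)-F^*\ge\mathcal R/16\big)\ge\tfrac14,\qquad\text{and hence}\qquad \mathbb EF(\hat w)-F^*\ge\mathcal R/64 .$$

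*The instance consists of one-dimensional quadratics with Gaussian noise, and has $\mu D_0^2\le\mathcal R/4$ for $w_0=0$.*

The next result evaluates the rate. Let

$$\rho=\Big(\sum_k\frac1{v_k+\bar\Gamma/p_k}\Big)^{-1},\qquad \nu=\frac{\max_kp_kv_k}{V}.$$

**Proposition 3.**

*(a) Always, $\big(\sum_kv_k^{-1}\big)^{-1}\le\mathcal R\le\min\{V,\sqrt{V\rho},\kappa\rho\}$.*

*(b) If $\kappa\ge\nu$, then $\mathcal R\ge\frac12\min\{V,\sqrt{V\rho},\kappa\rho/\nu\}$.*

*(c) If $\bar\Gamma\ge\max_kp_kv_k$, then $\mathcal R\ge V/2$. Moreover, $\mathcal R\to V$ as $\bar\Gamma\to\infty$.*

*(d) If all $p_k\sigma_k^2$ are equal, then $\mathcal R=V$, $q=p$ and $H=N$.*

**Speedup with a dominant device.** Let $N\ge2$, $\kappa\ge2$, $\sigma_k=\sigma$ and $p_1=1/2$, with the remaining weight shared equally. Put $v=\sigma^2/(\mu T)$. Then $v/4\le V\le v/2$, $\nu\le2$ and $\rho\asymp v/N+\bar\Gamma$. Therefore

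$$\mathcal R\asymp\min\Big\{v,\ \sqrt{v\,(v/N+\bar\Gamma)},\ \kappa\,(v/N+\bar\Gamma)\Big\}.$$

For $\bar\Gamma\le v/N$ this becomes

$$\mathcal R\asymp\frac{\sigma^2}{\mu T}\min\Big\{\frac1{\sqrt N},\frac\kappa N\Big\}.$$

In this regime the speedup is linear for bounded $\kappa$, and a speedup of order $\sqrt N$ survives at every condition number. The gain disappears once $\bar\Gamma\gtrsim v$. In general, for fixed $\bar\Gamma$ and $T\to\infty$, part (c) shows that $V$ is the right order.

**Communication complexity.** Take $E=1$ and run $R$ steps, each with a minibatch of $T/R$ samples per device. This leaves $v_k$ and $\mathcal R$ unchanged, so Theorem 1 gives

$$\mathbb EF(\bar w_R)-F^*\le C\big[\mathcal R+\kappa LD_0^2e^{-R/(16\sqrt\kappa)}\big].$$

Thus $O(\sqrt\kappa\log(2+\kappa LD_0^2/\mathcal R))$ rounds suffice for the optimal rate, provided $T$ is at least this large.

With local steps, the number of rounds is $O(T/E)$. The error is $O(\mathcal R)$ once

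$$\frac TE\gtrsim\kappa^{3/4}\log\Big(2+\frac{\kappa LD_0^2}{\mathcal R}\Big)+\kappa^{2/3}H^{1/3}+\kappa^{3/4}\Big(\frac\Gamma{\mathcal R}\Big)^{1/4}.$$

For uniform weights and a common variance, the dependence on $N$ and $T$ is $N^{1/3}+(NT)^{1/4}$. We do not claim that these round counts are optimal.

**Comparison with related works.** The methods that aggregate with weights $p$ cannot match Theorem 1 through a better analysis. Give every device the same quadratic, with independent Gaussian noise. The virtual sequence of (1) with $q=p$ is then a single-device method with noise variance $\sum_kp_k^2\sigma_k^2$. Theorem 2 with $N=1$ gives worst-case error at least $V/64$ for every deterministic schedule, although $\Gamma=0$. The same argument applies to FedAvg and to accelerated minibatch SGD with weights $p$.

### 3.2 Unknown Heterogeneity

The function $\mathcal R(\cdot)$ is nondecreasing. Let $\mathcal R(0)$ be its limit at zero, and let $J$ be the smallest positive integer with $2^{-J}V\le\mathcal R(0)$. By Proposition 3(a),

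$$J\le1+\log_2\Big(\sum_kp_k^2\sigma_k^2\cdot\sum_k\sigma_k^{-2}\Big).$$

For equal variances, $J\le1+\log_2N$.

**Theorem 4.** *Let Assumptions 1–2 hold, and let $\delta\in(0,1)$ and $T\ge\kappa$. Suppose $R$ divides $T$ and $R\ge16\sqrt\kappa\log(1+\kappa LD_0^2/\mathcal R(0))$. There is a procedure that uses no information about $\Gamma$, at most $J^2T$ gradients per device and at most $JR+1$ rounds. With probability at least $1-\delta$, its output satisfies*

$$F(\hat w)-F^*\le CJ^2\,\mathcal R(\Gamma)/\delta,$$

*where $C$ is a universal constant.*

Replacing $T$ by $J^2T$ decreases (3) by a factor of at most $J^2$. The total price of adaptation is therefore $O(J^4/\delta)$.

## Appendix A. Proof of Theorem 1

We first compare $F$ with the reweighted objective. We then bound the error of (1) on the reweighted objective and combine the two results.

### A.1 The reweighted objective

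Write $r=\mathcal R$ and $\Gamma_k=F_k(w^*)-F_k^*\ge0$, so that $\sum_kp_k\Gamma_k=\Gamma$.

**Lemma 5.** *The maximizer $h=h^*$ of (3) exists, is unique, and has positive entries. Let $c_k$ be the projection of $h_k$ onto $[1,\kappa]$, and put*

$$\bar c=\sum_kp_kc_k,\qquad\lambda_k=\frac{2rh_k}{v_k},\qquad\Lambda=\sum_k\lambda_k,\qquad \mathcal G=\sum_k\lambda_kF_k,\qquad\mathcal G^*=\min\mathcal G.$$

*Then $q=\lambda/\Lambda$, and*

$$P(h)\le\bar c\le\kappa,\qquad \Lambda\le3\kappa,\qquad\sum_k\lambda_k^2v_k\le4r\Lambda.\tag{5}$$

*Under Assumptions 1 and 3, we also have $\sum_k\lambda_k\Gamma_k\le2\Gamma+2r$ and*

$$F(w)-F^*\le\mathcal G(w)-\mathcal G(w^*)+6r\quad\text{for all }w,\tag{6}$$

$$\mathcal G(w^*)-\mathcal G^*\le6r,\qquad \mathcal G(w_0)-\mathcal G^*\le12r+3\kappa LD_0^2.\tag{7}$$

*Proof.* The ratio in (3) is continuous and positive on a closed half-space, and it tends to zero at infinity. So a maximizer exists. Every maximizer also maximizes $P-r\mathcal D$ on that half-space, with value zero. This function is differentiable and strictly concave, which gives uniqueness.

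Write $P=P(h)$. The optimality conditions give $\eta\ge0$ with $\eta(P-1)=0$ and

$$\lambda_k=(1+\eta)p_k+u_k-d_k,\tag{8}$$

where

$$u_k=\frac{2rp_k}{\bar\Gamma}(1-h_k)_+,\qquad d_k=\frac{2rp_k}{\kappa\bar\Gamma}(h_k-\kappa)_+ .$$

If $h_k\le0$, the left side of (8) is nonpositive and the right side is positive. Hence $h_k>0$, and so $u_k\le2rp_k/\bar\Gamma$. Note also that $u_kd_k=0$.

Let

$$U=\sum_ku_k,\quad D=\sum_kd_k,\quad S_1=r\sum_k\frac{h_k^2}{v_k},\quad S_2=\frac r{\bar\Gamma}\sum_kp_k\omega(h_k).$$

Then $S_1+S_2=P$, and direct substitution gives

$$\sum_k\lambda_kh_k=2S_1,\qquad\sum_k(u_k-d_k)h_k=U-\kappa D-2S_2,\qquad\sum_k\frac{u_k^2+\kappa d_k^2}{p_k}=\frac{4rS_2}{\bar\Gamma}.\tag{9}$$

Multiply (8) by $h_k$, sum over $k$, and use $\eta P=\eta$. This yields the key identity

$$\eta+U-\kappa D=P.\tag{10}$$

By definition, $U-\kappa D=(2r/\bar\Gamma)(\bar c-P)$. If $\eta=0$, then (10) gives $P<\bar c$. If $\eta>0$, then $P=1\le\bar c$, and (10) gives $\eta\le1$. In both cases $\eta\le1$ and $P\le\bar c\le\kappa$.

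Since $\lambda_k>0$ and $u_kd_k=0$, (8) gives $d_k\le2p_k$, so $D\le2$. Summing (8) and using (10),

$$\Lambda=1+P+(\kappa-1)D\in[P,3\kappa].$$

Moreover, $\sum_k\lambda_k^2v_k=4rS_1\le4rP\le4r\Lambda$. This proves (5).

Under Assumption 3, $\sum_ku_k\Gamma_k\le2r$. With (8), this gives $\sum_k\lambda_k\Gamma_k\le2\Gamma+2r$.

For (6), put $x=\sqrt\mu\|w-w^*\|$. Let $w_k^*$ minimize $F_k$. Strong convexity gives $\sqrt\mu\|w^*-w_k^*\|\le\sqrt{2\Gamma_k}$ and $F_k(w)-F_k^*\ge\frac\mu2\|w-w_k^*\|^2$. Smoothness gives $\|\nabla F_k(w^*)\|^2\le2L\Gamma_k$. Consequently,

$$\frac{x^2}2-\sqrt{2\Gamma_k}\,x-\Gamma_k\ \le\ F_k(w)-F_k(w^*)\ \le\ \frac{\kappa x^2}2+\sqrt{2\kappa\Gamma_k}\,x.$$

By Cauchy–Schwarz, $u_kd_k=0$ and (9),

$$\sum_k(u_k+\sqrt\kappa\,d_k)\sqrt{2\Gamma_k}\le\sqrt{\frac{4rS_2}{\bar\Gamma}}\,\sqrt{2\Gamma}\le\sqrt{8rP}.$$

Expand $\mathcal G$ using (8). Apply the lower estimate to the terms in $u_k$, the upper estimate to the terms in $d_k$, and $F(w)-F^*\ge x^2/2$ to the term in $\eta$. We obtain

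$$\mathcal G(w)-\mathcal G(w^*)\ge F(w)-F^*+(\eta+U-\kappa D)\frac{x^2}2-\sqrt{8rP}\,x-2r.$$

By (10), the two terms in $x$ sum to $Px^2/2-\sqrt{8rP}\,x\ge-4r$. This proves (6).

Evaluating (6) at the minimizer of $\mathcal G$ gives the first part of (7). Since $\mathcal G$ is $\Lambda L$-smooth, we have $\|\nabla\mathcal G(w^*)\|^2\le2\Lambda L(\mathcal G(w^*)-\mathcal G^*)$. Smoothness and Young's inequality then give

$$\mathcal G(w_0)-\mathcal G^*\le2(\mathcal G(w^*)-\mathcal G^*)+\Lambda LD_0^2,$$

which implies the second part. ∎

### A.2 Convergence for arbitrary aggregation weights

**Lemma 6.** *Let Assumptions 1–2 hold, and let $q$ be any probability vector. Put $f=\sum_kq_kF_k$, $f^*=\min f$, and*

$$A=\frac1\mu\sum_kq_k^2\sigma_k^2,\qquad\sigma_q^2=\sum_kq_k\sigma_k^2,\qquad\Gamma_q=f^*-\sum_kq_kF_k^*.$$

*Let $M=0$ if $E=1$, and $M=64\kappa^2E^4\big(\sigma_q^2/(\mu E)+2\kappa\Gamma_q\big)$ otherwise. Then (1), (2) satisfy*

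$$\mathbb Ef(\bar w_T)-f^*\le4(f(w_0)-f^*)e^{-4T/\gamma}+\frac{1024A}T+\frac{2^{28}M}{T^4}.$$

*Proof.* Translate coordinates so that $f$ is minimized at $0$. All iterates have finite second moments, by induction. From (2), $\theta_t\le1/2$ and $L\alpha_t\le1/4$.

**The virtual recursion.** Let $g_t=\sum_kq_kg_{t,k}$. At every step, whether or not it communicates,

$$\bar y_{t+1}=\bar w_t-\alpha_tg_t,\qquad\bar w_{t+1}=\bar y_{t+1}+\beta_t(\bar y_{t+1}-\bar y_t).$$

Define $z_0=w_0$ and $z_{t+1}=(1-\theta_t)z_t+\theta_t\bar w_t-\theta_tg_t/\mu$. We claim that

$$(1+\theta_t)\bar w_t=\bar y_t+\theta_tz_t.\tag{11}$$

This holds at $t=0$. If it holds at $t$, substitution gives $\bar y_{t+1}=(1-\theta_t)\bar y_t+\theta_tz_{t+1}$. Hence

$$z_{t+1}-\bar y_{t+1}=\frac{1-\theta_t}{\theta_t}(\bar y_{t+1}-\bar y_t),$$

and the formula for $\beta_t$ gives (11) at $t+1$.

**One step.** Define

$$\Phi_t=f(\bar y_t)-f^*+\frac\mu2\|z_t\|^2,\qquad a_t=\mathbb E\Phi_t.$$

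Drop the index $t$, write $\nabla=\nabla f(\bar w)$, and let $z^\circ=(1-\theta)z+\theta\bar w-\theta\nabla/\mu$. By (11),

$$\theta\big((1-\theta)z+\theta\bar w\big)=\theta\bar w+(1-\theta)(\bar w-\bar y).$$

Expanding the square and using convexity of $\|\cdot\|^2$,

$$\frac\mu2\|z^\circ\|^2\le(1-\theta)\frac\mu2\|z\|^2+\theta\Big(\frac\mu2\|\bar w\|^2-\langle\nabla,\bar w\rangle\Big)+(1-\theta)\langle\nabla,\bar y-\bar w\rangle+\frac\alpha2\|\nabla\|^2.$$

The expression in large parentheses is at most $f^*-f(\bar w)$, and $\langle\nabla,\bar y-\bar w\rangle\le f(\bar y)-f(\bar w)$. Thus

$$f(\bar w)-f^*-\frac\alpha2\|\nabla\|^2+\frac\mu2\|z^\circ\|^2\le(1-\theta)\Phi.\tag{12}$$

Since $\|\nabla\|^2\le2L(f(\bar w)-f^*)$ and $L\alpha\le1/4$, this also shows

$$f(\bar w)-f^*\le2\Phi,\qquad\frac\mu2\|z^\circ\|^2\le\Phi.\tag{13}$$

Let $\xi=g_t-\nabla$. Smoothness and $L\alpha\le1$ give

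$$f(\bar y_{t+1})\le f(\bar w)-\frac\alpha2\|\nabla\|^2+\frac\alpha2\|\xi\|^2.$$

Together with $z_{t+1}=z^\circ-\theta\xi/\mu$ and (12), this yields

$$\Phi_{t+1}\le(1-\theta)\Phi-\theta\langle\xi,z^\circ\rangle+\alpha\|\xi\|^2.$$

The conditional mean of $\xi$ is $e=\sum_kq_k(\nabla F_k(w_t^k)-\nabla F_k(\bar w_t))$, and its conditional variance is at most $\mu A$. Put

$$X_t^2=\mathbb E\sum_kq_k\|w_t^k-\bar w_t\|^2,$$

so that $\mathbb E\|e\|^2\le L^2X_t^2$. By Young's inequality and (13), $|\langle e,z^\circ\rangle|\le\Phi/2+\|e\|^2/\mu$. Since $z^\circ$ is determined by the past,

$$a_{t+1}\le\Big(1-\frac{\theta_t}2\Big)a_t+\theta_t^2A+\frac{2\theta_tL^2}\mu X_t^2.\tag{14}$$

**Disagreement between devices.** If $E=1$, then $X_t=0$. Suppose $E\ge2$, so that $\theta_0\le1/(8\kappa^{3/4}E)$. For $0\le t-s\le E$ we then have $\theta_s\le\frac{33}{32}\theta_t$, and in particular $\alpha_s\le2\alpha_t$.

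Let $t_0$ be the largest multiple of $E$ not exceeding $t$. Put $m_s^k=w_s^k-y_s^k$, and let a tilde denote deviation from the $q$-average. Paired communication gives

$$\tilde w_{t_0}^k=\tilde w_{t_0+1}^k=0,\qquad\tilde m_{t_0+1}^k=\alpha_{t_0}\tilde g_{t_0,k}.$$

In particular, the disagreement in momentum from earlier periods is erased. For $t_0+1\le s\le t_0+E-2$,

$$\tilde m_{s+1}^k=\beta_s(\tilde m_s^k-\alpha_s\tilde g_{s,k}),\qquad\tilde w_{s+1}^k=\tilde w_s^k-\alpha_s\tilde g_{s,k}+\tilde m_{s+1}^k.$$

Since $0<\beta_s<1$, it follows that for $t_0\le s\le t$,

$$\tilde w_s^k=\sum_{i=t_0}^{s-1}\ell_{s,i}\,\alpha_i\,\tilde g_{i,k},$$

with deterministic coefficients $|\ell_{s,i}|\le E$.

We estimate this sum in the norm $(\mathbb E\sum_kq_k\|\cdot\|^2)^{1/2}$, which centering does not increase. Let $X_*$ and $a_*$ be the maxima of $X_s$ and $a_s$ over $t_0\le s\le t$. Split $g_{i,k}$ into three parts.

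- The noise has norm at most $\sigma_q$, and the noises at different times are orthogonal.
- The difference $\nabla F_k(w_i^k)-\nabla F_k(\bar w_i)$ has norm at most $LX_*$.
- The gradient $\nabla F_k(\bar w_i)$ has squared norm at most $2L\,\mathbb E\sum_kq_k(F_k(\bar w_i)-F_k^*)$. By (13), this is at most $2L\Gamma_q+4La_*$.

It follows that

$$X_*\le2\alpha_tE^2\Big(\frac{\sigma_q}{\sqrt E}+LX_*+\sqrt{2L\Gamma_q+4La_*}\Big).$$

Because $2\alpha_tE^2L\le1/2$, we get

$$X_*^2\le32\alpha_t^2E^4\big(\sigma_q^2/E+2L\Gamma_q+4La_*\big).$$

Insert this into (14) and use $256\kappa^3\theta_t^4E^4\le1/8$. For every $E\ge1$ we obtain

$$a_{t+1}\le\Big(1-\frac{\theta_t}2\Big)a_t+\frac{\theta_t}8\max_{(t-E)_+\le s\le t}a_s+\theta_t^2A+\theta_t^5M.\tag{15}$$

**Solving the recursion.** Define

$$b_t=a_0\prod_{s<t}\Big(1-\frac{\theta_s}4\Big)+8\theta_tA+8\theta_t^4M.$$

Since $E\theta_0\le1$, for $0\le t-s\le E$ we have $\theta_s\le\frac{33}{32}\theta_t$ and $\prod_{s\le i<t}(1-\theta_i/4)\ge3/4$. Hence $b_s\le2b_t$ in this range. Also $\theta_{t+1}\ge\theta_t(1-\theta_t/32)$, so

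$$\theta_{t+1}^j\ge\theta_t^j(1-\theta_t/8)\qquad\text{for }j=1,4.$$

If $a_s\le b_s$ for all $s\le t$, then (15) gives

$$a_{t+1}\le(1-\theta_t/4)b_t+\theta_t^2A+\theta_t^5M\le b_{t+1}.$$

By induction and (13), $\mathbb Ef(\bar w_T)-f^*\le2b_T$. Finally, $a_0\le2(f(w_0)-f^*)$, $\theta_T\le64/T$ and $\sum_{s<T}\theta_s\ge16T/\gamma$. These give the stated bound. ∎

### A.3 Completing the proof

Take $q=\lambda/\Lambda$, so that $\mathcal G=\Lambda f$. By (6),

$$\mathbb EF(\bar w_T)-F^*\le\Lambda\big(\mathbb Ef(\bar w_T)-f^*\big)+6r.$$

Lemma 5 controls each quantity in Lemma 6:

$$\Lambda(f(w_0)-f^*)\le12r+3\kappa LD_0^2,\qquad\frac{\Lambda A}T\le4r,$$

$$\frac{\Lambda\sigma_q^2}\mu=2rHT,\qquad\Lambda\Gamma_q\le\sum_k\lambda_k\Gamma_k\le2\Gamma+2r.$$

For $E\ge2$ we use $E\le2(E-1)$. The hypothesis on $T$ bounds the resulting term $\kappa^3(E-1)^4r/T^4$ by $r$. Theorem 1 follows. ∎

## Appendix B. Proof of Theorem 2

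We use Le Cam's two-point method. Take $h=h^*$, $c_k$ and $\bar c$ from Lemma 5, and write $P=P(h)$. Define $a>0$ by $\mu a^2=1/(4\mathcal D(h))$, and consider the two instances

$$F_k^\pm(w)=\mu\Big(\frac{c_kw^2}2\mp ah_kw\Big),\qquad w\in\mathbb R.$$

Each gradient from device $k$ carries independent $\mathcal N(0,\sigma_k^2)$ noise. Since $c_k\in[1,\kappa]$, Assumptions 1–2 hold.

Bounding the global minimum by the value at $\pm a$ gives

$$\Gamma\le\frac{\mu a^2}2\sum_kp_k\frac{(c_k-h_k)^2}{c_k}=\frac{\mu a^2}2\sum_kp_k\omega(h_k)\le\frac{\bar\Gamma}8.$$

So Assumption 3 holds as well. The global minimizers are $\pm b$ with $b=aP/\bar c$. By (5), $b\le a$, and therefore $\mu b^2\le\mathcal R/(4P)\le\mathcal R/4$.

At any query point, the mean responses of device $k$ in the two instances differ by $2\mu ah_k$. By the chain rule, the Kullback–Leibler divergence between the two laws of the transcript is at most

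$$\sum_kT\,\frac{(2\mu ah_k)^2}{2\sigma_k^2}=2\mu a^2\sum_k\frac{h_k^2}{v_k}\le\frac12.$$

Pinsker's inequality bounds their total variation distance by $1/2$. Hence

$$\mathbb P_+(\hat w\le0)+\mathbb P_-(\hat w>0)\ge\tfrac12,$$

and one of these two events has probability at least $1/4$. On that event the error in the corresponding instance is at least

$$\frac{\mu\bar c\,b^2}2=\frac{\mu a^2P^2}{2\bar c}.$$

Since $c_k\le1+h_k$, we have $\bar c\le1+P\le2P$. The error is therefore at least $\mu a^2P/4=\mathcal R/16$. ∎

## Appendix C. Proof of Proposition 3

(a) The choice $h=(1,\dots,1)$ gives the lower bound. For the upper bounds, Cauchy–Schwarz gives $\mathcal D(h)\ge P(h)^2/V$. Also,

$$\min_s\Big\{\frac{s^2}{v_k}+\frac{p_k(1-s)_+^2}{\bar\Gamma}\Big\}=\frac1{v_k+\bar\Gamma/p_k},$$

with minimizer $h_k^0=v_k/(v_k+\bar\Gamma/p_k)\in(0,1)$. Thus $\mathcal D(h)\ge1/\rho$.

The first inequality and $P\ge1$ give $\mathcal R\le V$. The geometric mean of the two inequalities gives $\mathcal R\le\sqrt{V\rho}$. The second inequality and $P(h^*)\le\kappa$ give $\mathcal R\le\kappa\rho$.

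(b) Let $m=\max\{1,\min\{\kappa/\nu,\sqrt{V/\rho}\}\}$ and $h_k=\max\{h_k^0,\ mp_kv_k/V\}$. Then $h_k\le\kappa$, $P(h)\ge m\ge1$ and $\mathcal D(h)\le1/\rho+m^2/V$. So $\mathcal R\ge\frac12\min\{m\rho,V/m\}$. This minimum equals $V$ when $\sqrt{V/\rho}\le1$, equals $\sqrt{V\rho}$ when $1\le\sqrt{V/\rho}\le\kappa/\nu$, and equals $\kappa\rho/\nu$ otherwise.

(c) Take $h_k=p_kv_k/V$. Then $P(h)=1$, and $\sum_kp_k\omega(h_k)\le\sum_kp_k(h_k-1)^2\le\nu$. Hence $\mathcal R\ge(1/V+\nu/\bar\Gamma)^{-1}$. Together with (a), this gives both claims.

(d) Here $(\sum_kv_k^{-1})^{-1}=V$. By (a), $h=(1,\dots,1)$ is the maximizer, so $H=N$ and $q_k\propto\sigma_k^{-2}\propto p_k$. ∎

## Appendix D. Proof of Theorem 4

**A grid of rates.** For $s\ge1$, (3) gives $\mathcal R(\bar\Gamma)\le\mathcal R(s\bar\Gamma)\le s\mathcal R(\bar\Gamma)$. So $\mathcal R(\cdot)$ is continuous, with limits $\mathcal R(0)$ and $V$.

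Let $r_j=2^{j-J}V$ for $1\le j\le J$. For $j<J$, choose $\bar\Gamma_j$ with $\mathcal R(\bar\Gamma_j)=r_j$, and let $\lambda^{(j)}$ and $\mathcal G_j$ be given by Lemma 5. Set $\bar\Gamma_J=\infty$, $\lambda^{(J)}=p$ and $\mathcal G_J=F$.

Let $j_*$ be the first index with $\Gamma\le\bar\Gamma_{j_*}$. Then $r_{j_*}\le2\mathcal R(\Gamma)$. The last inequality of (5) holds for every $j$, and (6) and (7) hold for $j\ge j_*$. For $j=J$ these statements are immediate.

**Candidates.** Define

$$\Psi_j=\sum_{i\ge j}\frac{\mathcal G_i-\mathcal G_i^*}{r_i},\qquad m^{(j)}=\sum_{i\ge j}\frac{\lambda^{(i)}}{r_i},\qquad\bar m_j=\sum_km_k^{(j)}.$$

Then $\Psi_1\ge\dots\ge\Psi_J\ge0$, and $\Psi_j$ equals $\sum_km_k^{(j)}F_k$ up to a constant. Cauchy–Schwarz and (5) give

$$\sum_k(m_k^{(j)})^2v_k\le4J\bar m_j.\tag{16}$$

Let $x_j$ be the output of $R$ steps of (1), (2) with $E=1$, weights $m^{(j)}/\bar m_j$ and minibatches of size $T/R$. For $j\ge j_*$, (7) gives

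$$\min\Psi_j\le\Psi_j(w^*)\le6J,\qquad\Psi_j(w_0)\le J\big(12+3\kappa LD_0^2/\mathcal R(0)\big).$$

Lemma 6, (16) and the hypothesis on $R$ then yield

$$\mathbb E\Psi_j(x_j)\le6J+60J+4096J=4162J\qquad(j\ge j_*).\tag{17}$$

**Selection.** For each pair $j<i$, use fresh stochastic gradients $g_k(\cdot)$ to compute

$$S_{ij}=\frac1T\sum_{t=1}^T\sum_km_k^{(i)}\Big\langle g_k\big(x_i+\tfrac tT(x_j-x_i)\big),\ x_j-x_i\Big\rangle.$$

All these tests together take one round. Put $K=4200J^2/\delta$. Output $x_{\hat\jmath}$, where $\hat\jmath$ is the smallest $j$ such that $S_{ij}\le11K$ for all $i>j$. The index $J$ always qualifies. Each device uses $JT+\binom J2T\le J^2T$ gradients.

Condition on the candidates, and put $Z=\Psi_i(x_j)+\Psi_i(x_i)$. Strong convexity and $\Psi_i\ge0$ give

$$\mu\bar m_i\|x_j-x_i\|^2\le4Z.$$

The mean of $S_{ij}$ is a right Riemann sum for the derivative of $\Psi_i$ along the segment, and this derivative is nondecreasing. The sum therefore exceeds the integral by an amount between $0$ and $L\bar m_i\|x_j-x_i\|^2/T$. Since $T\ge\kappa$, this excess is at most $4Z$. Using (16) for the variance, we obtain

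$$\Psi_i(x_j)-\Psi_i(x_i)\le\mathbb ES_{ij}\le5Z,\qquad\operatorname{Var}S_{ij}\le16JZ.\tag{18}$$

By (17) and Markov's inequality, $\Psi_i(x_i)\le K$ for all $i\ge j_*$, except with probability at most $4162J^2/K$. On this event we apply Chebyshev's inequality to (18) in two cases.

- For $j=j_*$ and $i>j_*$, we have $Z\le2K$. So $S_{ij_*}>11K$ has probability at most $32J/K$.
- For $j<j_*$ with $Y=\Psi_{j_*}(x_j)>24K$, the mean of $S_{j_*j}$ exceeds $11K$ by at least $Y/2$, and its variance is at most $32JY$. So $S_{j_*j}\le11K$ has probability at most $128J/Y\le6J/K$.

The total failure probability is at most $4200J^2/K=\delta$. Outside the failure events, $\hat\jmath\le j_*$ and $\Psi_{j_*}(x_{\hat\jmath})\le24K$. By (6),

$$F(x_{\hat\jmath})-F^*\le(24K+6)\,r_{j_*}\le(48K+12)\,\mathcal R(\Gamma).\qquad∎$$
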